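# Local Consistency of Relational Bayesian Network Scores: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a Bayesian network (BN) from a relational database requires a criterion that, given enough data, accepts needed edges and rejects redundant ones. The main theorem of Schulte and Gholami (2017) states that their normalized gain inherits this property, *local consistency*, from any score that has it on i.i.d. data. We show that the theorem is false as stated, so it has no proof at full strength. Under subgraph sampling, the normalized BIC gain can accept a redundant edge with probability tending to one. We give short proofs of two corrected theorems. The first keeps the normalized gain and treats penalized likelihood scores: needed edges are accepted, and we find the exact condition under which all such scores reject a redundant edge. The second covers every locally consistent score, and changes the gain by scoring a small random sample of groundings. Its proof is a single coupling.

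## 1 Introduction

A BN score designed for a single table can be applied to a relational database by counting groundings in place of rows. Schulte and Gholami [2017] do this with the *normalized gain*, which rescales counts before comparing two graphs. Assuming that database frequencies converge, their Theorem 1 makes three claims.

- **(A)** If a score is locally consistent for i.i.d. data, its normalized gain is locally consistent for relational data.
- **(B)** That gain is therefore consistent.
- **(C)** Two baseline upgrades, each scoring a single model, do not preserve local consistency.

Their argument for (A) distinguishes two kinds of edge, reduces one to the other by changing the database schema, and then appeals to the i.i.d. theory. The last step fails, because groundings that share an individual are dependent. With $n$ users and $n$ movies, chance correlations can improve the normalized log-likelihood by order $1/n$, while the normalized BIC penalty has order $(\log n)/n^2$.

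**This paper therefore does not prove the published theorem at full strength. It refutes that statement and proves corrected versions.** The proofs need no distinction between kinds of edge, no change of schema, and no i.i.d. consistency theorem.

*Contributions.*

1. A short analysis of the unchanged normalized gain (Theorem 1). For likelihood scores it proves (B), and proves (A) under a necessary and sufficient condition. It also proves (C), which was previously argued informally.
2. A one-paragraph proof of (A) and (B) for every score, when the gain uses a suitably small sample of groundings (Theorem 2).
3. Counterexamples showing why these qualifications are needed (Theorem 3).

*Paper Organization.* Sections 2 and 3 cover earlier work and notation. Section 4 defines the gains, Section 5 states the theorems, and Section 6 gives the counterexamples. The appendices prove the positive results.

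## 2 Related Work

*Local Consistency.* We use the definition of Chickering and Meek [2002]. Their justification for standard scores rests on the exponential family asymptotics of Haughton [1988]. Observation 4.1 below is a case-free form of Schulte and Gholami's schema transformation, and our proof of (C) formalizes their explanation. We know of no other proof of their theorem and no earlier counterexample.

*Effective Sample Size.* Jensen and Neville [2002] showed that dependence in relational data biases feature selection. Kuželka *et al.* [2018] give bounds in which the effective sample size is proportional to the number of individuals. Our first counterexample is an instance of this phenomenon.

*Penalties and Estimation Error.* The growth conditions that we use for penalties are classical; see Bodewes and Scutari [2020], who also treat a failure of BIC on incomplete data. The work closest to Theorem 1 is that of Zhang *et al.* [2026] on latent variable models. They observe that inflating the total count of an estimated table creates spurious edges, and give a sharp condition relating count to accuracy. They also use the standard chi-square bound that appears in Appendix A.

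*Resampling.* The idea that a small resample of dependent data can be treated as independent comes from Song [2016] and Leung [2020]. Theorem 2 applies it to BN scores. The variance calculation in Appendix B is the usual one for U-statistics [Hoeffding, 1948].

## 3 Background and Notation

**Relational Data.** A database contains finitely many finite populations and the values of functors on tuples of individuals. The nodes of a BN are terms such as $f(\mathbb A)$ or $g(\mathbb A,\mathbb B)$, each containing at least one population variable. There are finitely many nodes, and each has a finite domain with at least two values.

A **grounding** of a list of nodes assigns an individual to each population variable in the list. The **database frequency** of a joint value is the fraction of groundings that produce it.

**Sampling.** Limits are taken along a sequence of possibly random databases. Population sizes are nonrandom, and the smallest, $m$, tends to infinity. The assumption of the published theorem is that

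$$\text{the database frequencies converge in probability to a distribution } p. \tag{1}$$

In **subgraph sampling**, individuals are drawn independently from the populations of a fixed world, and all functor values among them are recorded. Here $p$ is the law of the nodes when each population variable is drawn independently. Schulte and Gholami name subgraph sampling as a scheme satisfying (1), and Appendix B verifies this.

**Scores.** A score $S$ is a sum of local scores, each a function of the counts for one node and its parents. Consider adding an edge $Y\to X$ to a directed acyclic graph (DAG) in which $X$ has the parent list $Z$. For a table $T$ with columns $X,Y,Z$, let $\Delta S(T)$ be the resulting change in score.

A **likelihood score** has local scores equal to the maximized log-likelihood minus a penalty that depends only on the numbers of parameters and rows. If $T$ has $N$ rows and frequencies $q$, then

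$$\Delta S(T)=N I(q)-c(N),\qquad I(q)=\sum_{x,y,z}q(x,y,z)\log\frac{q(x\mid y,z)}{q(x\mid z)}, \tag{2}$$

where $c(N)$ is the increase in penalty. Logarithms are natural. For BIC, $c(N)=\frac d2\log N$, where $d\ge1$ is the number of added parameters.

The conditional mutual information $I$ is continuous, bounded, nonnegative, and symmetric in $X$ and $Y$. It vanishes exactly when $X$ and $Y$ are independent given $Z$.

## 4 Multi-Relational Model Comparison

Let $N_0$ and $N$ be the numbers of groundings of $(X,Z)$ and $(X,Y,Z)$, so that $m\le N_0\le N$. To compute the **normalized gain** $\Delta\overline S$, multiply the counts of $(X,Z)$ by $N/N_0$. Subtract their local score from that of the counts of $(X,Y,Z)$, and divide by $N$. Other nodes contribute zero.

From now on, $T$ is the **grounding table**, with one row of values for each grounding of $(X,Y,Z)$. Its frequencies $q$ are the database frequencies.

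**Observation 4.1** *For every score, $\Delta\overline S=\Delta S(T)/N$.*

*Proof.* Each grounding of $(X,Z)$ extends to exactly $N/N_0$ groundings of $(X,Y,Z)$. So the rescaled counts are the counts in the $X,Z$ columns of $T$. ∎

**The Sampled Gain.** Draw $M$ rows of $T$ uniformly with replacement, and call the resulting table $T^*$. The **sampled gain** is $\Delta S(T^*)/M$.

**Single-Model Scores.** Both baselines divide each node's log-likelihood by the number of groundings of that node and its parents. The **count score** then subtracts the node's penalty. The **normalized score** subtracts the penalty divided by the same number of groundings.

## 5 Theoretical Consistency Analysis

**Definition 1** *A gain $\Delta$ is **locally consistent** if, for every DAG and every edge addition that keeps it acyclic, the following hold with probability tending to one.*

1. *If $I(p)>0$ (the edge is **needed**), then $\Delta>0$.*
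2. *If $I(p)=0$ (the edge is **redundant**), then $\Delta<0$.*

*A score is **locally consistent for i.i.d. data** if $\Delta S$ has this property on i.i.d. samples from every $p$.*

Clause 1 gives **consistency** by the argument of Chickering and Meek [2002]. With probability tending to one, it holds for all of the finitely many DAGs at once. In a DAG that no addition improves, each node is then independent in $p$, given its parents, of each remaining non-descendant. Chickering and Meek assume the composition property: conditional independence from each member of a set implies conditional independence from the set. Under that property the DAG satisfies the Markov condition, so it can represent $p$.

Let $\mathcal L$ be the class of likelihood scores that are locally consistent for i.i.d. data. Appendix A shows that it contains BIC.

**Theorem 1** *Assume (1).*

- *(a) For every $S\in\mathcal L$, the normalized gain satisfies Clause 1, and is therefore consistent.*
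- *(b) At a redundant edge, the normalized gain satisfies Clause 2 for every $S\in\mathcal L$ if and only if $NI(q)$ is bounded in probability.*
- *(c) That condition holds if, given the $Y,Z$ columns of $T$, the $X$ entries are independent with laws $p(x\mid z)$. The same is true with $X$ and $Y$ exchanged.*
- *(d) Neither single-model score preserves local consistency.*

Part (c) covers i.i.d. data, and also a relationship generated independently at each grounding given $Z$. Part (b) covers Schulte and Gholami's convergence experiment. That experiment duplicates individuals, so $q=p$ and $I(q)=0$ at redundant edges.

For the next theorem, let $\varepsilon$ be the expected total variation distance between $q$ and the $(X,Y,Z)$ marginal of $p$. Assumption (1) gives $\varepsilon\to0$.

**Theorem 2** *Assume (1), and let $S$ be any score that is locally consistent for i.i.d. data. If $M\to\infty$ and $M\varepsilon\to0$ at each edge, then the sampled gain is locally consistent, and therefore consistent. Such an $M$ always exists. Under subgraph sampling, $M=\lceil m^{1/3}\rceil$ works in every world.*

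**Theorem 3** *Claims (A) and (B) are false as stated.*

- *(a) For every $S\in\mathcal L$, there is a subgraph sampling sequence on which the normalized gain accepts a redundant edge with probability tending to one. For BIC, two populations of equal size suffice.*
- *(b) Some score is locally consistent for i.i.d. data, yet its normalized gain is inconsistent under subgraph sampling.*
- *(c) No gain, even a randomized one, is locally consistent on all sequences satisfying (1). This remains true for single-table databases.*

Part (c) explains why $M$ must depend on the rate of convergence in Theorem 2. It also settles another possible reading of (A), in which $\Delta S$ is assumed to be eventually correct on *every* growing sequence of tables with convergent frequencies. Under that reading, (A) follows at once from Observation 4.1, but no score satisfies the hypothesis.

## 6 Counterexamples (Theorem 3)

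**(a) A Redundant Edge Is Accepted.** Draw $n$ users and $n'\ge n$ movies uniformly from two copies of $[0,1]$. Let $f(a)$ and $h(a)$ be the first two binary digits of user $a$, and let $e(b)$ be the first binary digit of movie $b$. Put

$$g(a,b)=h(a)\,e(b).$$

Thus active users rate popular movies, and $f$ is an unrelated user attribute. Take $X=f(\mathbb A)$, $Y=g(\mathbb A,\mathbb B)$ and $Z$ empty. The edge is redundant, and all four cells of $p$ are positive.

With bars denoting sample means, the covariance of $X$ and $Y$ under $q$ is

$$\kappa=\bar e\,\Big[\,\overline{(f-\tfrac12)(h-\tfrac12)}-(\bar f-\tfrac12)(\bar h-\tfrac12)\Big].$$

We have $\bar e\to\frac12$, and the last product has order $1/n$ in probability. By the central limit theorem, $\sqrt n\,\kappa$ converges in law to $\mathcal N(0,1/64)$.

Each of the four cells of $q$ differs by $|\kappa|$ from the product of its marginals. Pinsker's inequality, $\mathrm{KL}(u\|v)\ge\frac12\|u-v\|_1^2$, gives $I(q)\ge8\kappa^2$. Since $N=nn'$, Observation 4.1 and (2) give

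$$n\,\Delta\overline S\ \ge\ 8(\sqrt n\,\kappa)^2-\frac{c(nn')}{n'}.$$

For BIC with $n'=n$, the subtracted term is $(\log n)/n\to0$. For any other $S\in\mathcal L$, Appendix A gives $c(N)/N\to0$, so this term tends to zero if $n'$ grows fast enough. The first term converges in law to an almost surely positive variable. Hence $\Pr(\Delta\overline S>0)\to1$. ∎

The reverse edge $f(\mathbb A)\to g(\mathbb A,\mathbb B)$ has the same gain and adds no population variable. So the error lies already in Case 1 of the published proof.

**(b) A Needed Edge Is Rejected.** Call a column of length $N$ *special* if it is nonconstant, $N$ is a square, and all its value counts are multiples of $\sqrt N$. Define the local score as minus BIC when the child's column is special, and as BIC otherwise. Adding a parent does not affect whether that column is special.

An i.i.d. column is special with probability tending to zero. This is clear if its law is a point mass. Otherwise some value has a nondegenerate binomial count. At most $2C+1$ multiples of $\sqrt N$ lie within $C\sqrt N$ of its mean, and each has probability $O(N^{-1/2})$. The other multiples have total probability at most $1/C^2$ by Chebyshev's inequality, and $C$ is arbitrary. So the new score, like BIC, is locally consistent for i.i.d. data.

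Now sample $n$ users and $n$ movies as in (a), but put $g(a,b)=f(a)$. Both columns of $T$ are special with probability $1-2^{1-n}$. By Theorem 1(a), the BIC gain of the edge is positive in both directions with probability tending to one, so the new gain is negative. The empty graph is selected, and it cannot represent $p$. ∎

**(c) Convergence Alone Is Insufficient.** Suppose that such a gain exists. For two binary attributes, choose distributions $p_t\to p$ with $I(p_t)>0=I(p)$. For each $t$, apply Clause 1 to a growing nonrandom sequence of tables whose frequencies tend to $p_t$. This yields a table $T_t$ with at least $t$ rows, frequencies within $1/t$ of $p_t$, and positive gain with probability at least $\frac12$. The sequence $(T_t)$ satisfies (1) with limit $p$ and violates Clause 2. ∎

## 7 Conclusion and Future Work

The normalized gain treats the grounding table as an i.i.d. sample. For likelihood scores this suffices to find needed edges, but it can also admit redundant ones. Scoring a small sample of rows restores the published conclusion for every score, at the cost of randomization and of using less of the data. We have not measured that cost on benchmark databases. Choosing the sample size from the observed dependence between groundings is a natural next problem.

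## A Proof for the Normalized Gain (Theorem 1)

Consider the following conditions on the penalty, at every edge:

$$c(N)/N\to0,\qquad c(N)\to\infty. \tag{3}$$

We first assume (3), and then check that it characterizes $\mathcal L$.

**Part (a) and sufficiency in (b).** By Observation 4.1 and (2),

$$\Delta\overline S=I(q)-c(N)/N.$$

By (1) and continuity, this converges in probability to $I(p)$, which proves Clause 1. If $NI(q)$ is bounded in probability, then $NI(q)<c(N)$ with probability tending to one, which proves Clause 2.

**Part (c).** Condition on the $Y,Z$ columns and put $r(x,y,z)=p(x\mid z)\,q(y,z)$. Cells with $r=0$ are almost surely empty, and we omit them. Because $q(x\mid z)$ maximizes the conditional likelihood, replacing it by $p(x\mid z)$ in the formula for $I(q)$ can only increase the sum. Using also $\log u\le u-1$, we get

$$I(q)\le\sum q\log\frac qr\le\sum\frac{(q-r)^2}{r}. \tag{4}$$

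Each count $Nq(x,y,z)$ is binomial with mean $Nr(x,y,z)$, so its variance is at most that mean. Each term on the right of (4) therefore has expectation at most $1/N$. Thus $\mathbb E[NI(q)]$ is at most the number of cells, and Markov's inequality applies. The exchanged statement follows from the symmetry of $I$.

**Conditions (3) characterize $\mathcal L$.** An i.i.d. table satisfies (1), and at a redundant edge it satisfies the hypothesis of (c). So the two steps above show that (3) implies $S\in\mathcal L$. In particular, BIC belongs to $\mathcal L$.

Conversely, let $S\in\mathcal L$. For i.i.d. samples from any $p'$ with $I(p')>0$, Clause 1 forces $\limsup c(N)/N\le I(p')$. This bound can be made arbitrarily small. For i.i.d. samples from the uniform distribution, $2NI(q)$ converges in law to a chi-square variable with $d\ge1$ degrees of freedom [Wilks, 1938]. That law is unbounded, so Clause 2 rules out any subsequence on which $c(N)$ is bounded above. This proves (3).

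**Necessity in (b).** Suppose that $NI(q)$ is not bounded in probability. Then there are $\delta>0$ and a subsequence of databases, with row numbers $N_1<N_2<\cdots$, on which $\Pr(N_jI(q)>jd)\ge\delta$. Use a penalty of

$$\min\big(\log N,\ \#\{j:N_j\le N\}\big)$$

per parameter. This score satisfies (3), and $c(N_j)\le jd$. Along the subsequence, its gain is positive with probability at least $\delta$.

**Part (d).** Use BIC, and let $X$ have $k$ parameters before the edge is added. The count score changes by

$$I(q)-\tfrac12\big[(k+d)\log N-k\log N_0\big]\ \le\ I(q)-\tfrac12\log N\ \to\ -\infty.$$

It eventually rejects every edge, so it violates Clause 1.

For the normalized score, take $n$ users and $n$ movies, and let all values $f(a)$ and $g(a,b)$ be independent fair bits. Then (1) holds. Adding the redundant edge $g(\mathbb A,\mathbb B)\to f(\mathbb A)$ to the empty graph changes the score by

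$$I(q)+\frac{\log n}{2n}-\frac{2\log n}{n^2},$$

which is positive for $n>4$. This violates Clause 2, on data where the normalized gain satisfies it by (b) and (c). ∎

## B Proof for the Sampled Gain (Theorem 2)

Given the database, the $M$ rows of $T^*$ are independent with law $q$. Independently for each row, couple it with a draw from $p$, so that the two differ with probability equal to the total variation distance between their laws. These draws form an i.i.d. table $T'$ from $p$, and $\Pr(T^*\ne T')\le M\varepsilon\to0$. Since $M\to\infty$, the hypothesis on $S$ says that $\Delta S(T')$ has the correct sign with probability tending to one. Hence so does $\Delta S(T^*)/M$.

**Choice of $M$.** Under (1), $M=\lceil(\varepsilon+1/m)^{-1/2}\rceil$ meets both requirements.

For subgraph sampling, let $(X,Y,Z)$ contain $\ell$ population variables, and fix a cell $v$. For a grounding $\gamma$, let $U_\gamma$ be the indicator that its row equals $v$, minus $p(v)$. Then

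$$\mathbb E\big[(q(v)-p(v))^2\big]=\frac1{N^2}\sum_{\gamma,\gamma'}\mathbb E[U_\gamma U_{\gamma'}]\le\binom{2\ell}{2}\frac1m.$$

Indeed, if $\gamma$ and $\gamma'$ use $2\ell$ distinct draws, the two factors are independent with mean zero. The other pairs form a fraction at most $\binom{2\ell}{2}/m$ of all pairs, and each contributes at most 1. Thus (1) holds with $\varepsilon=O(m^{-1/2})$, and $M=\lceil m^{1/3}\rceil$ works. ∎
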